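\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{corollary}{Corollary}

\begin{document}

\title{A short proof of the composability theorem for $f$-entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short calculus proof is given of Petersen's theorem that an entropy $-\sum_i f(p_i)$ is composable only if it is a Tsallis entropy. Here $f$ is normalized, continuous and strictly convex on $[0,1]$, and continuously differentiable on $]0,1]$. The composition law is arbitrary, and all indices $q>0$ are treated at once.
\end{abstract}

\section{Introduction}
By a \emph{generator} we mean a function $f$ which is continuous and strictly convex on $[0,1]$, is continuously differentiable on $]0,1]$, and has $f(0)=f(1)=0$ and $f'(1)=1$. The slope $f'(0)=\lim_{x\to 0}f(x)/x$ may be $-\infty$. The $f$-entropy of a probability distribution $P=(p_i)$ is
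\[
H_f(P)=-\sum_i f(p_i).
\]
We call $H_f$ \emph{composable} if there is a function $g$, of which no regularity is required, such that
\begin{equation}
\label{eq:comp}
H_f(P\otimes Q)=g(H_f(P),H_f(Q))
\end{equation}
whenever $P$ and $Q$ have finite support. The uniform distribution on $n$ points is written $U_n$.

The standard examples are the Tsallis entropies $H_q$, $q>0$, of \cite{havrda,tsallis}, with generators
\[
f_q(x)=\frac{x-x^q}{1-q}\quad (q\neq 1),\qquad f_1(x)=x\log x .
\]
The Shannon entropy $H_1$ is additive under products, and $1+(1-q)H_q(P)=\sum_i p_i^q$ is multiplicative. Hence, for all distributions of finite entropy,
\begin{equation}
\label{eq:law}
H_q(P\otimes Q)=H_q(P)+H_q(Q)+(1-q)H_q(P)H_q(Q).
\end{equation}

Petersen \cite{petersen} proved that there are no other composable $f$-entropies, for generators which are analytic on the positive half-line. His hypotheses imply ours, whether analyticity is demanded at $0$ or, as the examples require, only continuity. His proof has three stages. A lemma on the range of $H_f$ is used to show that $g$ has partial derivatives and is affine in each variable. A functional equation for $f(xy)$ is then established on the rationals and extended. Finally, $f$ is identified by Tops\o e's factorization theorem \cite{topsoe}.

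Our aim is a proof which needs none of these stages. Lagrange's multiplier rule shows that $f(x/n)$ is a linear combination of $f(x)$ and $x$. Comparing $n$ with $n-1$, we find that $xf'(x)$ is such a combination too, and this is the differential equation of $f_q$. The form of $g$ is read off afterwards.

Three other papers prove the classification on one side of $q=1$, without assuming convexity. Hotta and Joichi \cite{hotta}, who already test (\ref{eq:comp}) against uniform distributions, assume that $f'(0)$ is finite and that certain series expansions exist. Enciso and Tempesta \cite[Theorem 1]{enciso} differentiate (\ref{eq:comp}) in both distributions, assuming $g\in C^1$ and $f\in C^2(]0,1[)\cap C^1([0,1])$. Both sets of hypotheses exclude $q\le 1$. Bom and Bessa \cite{bom} need only a continuous $f$ and two uniform distributions of multiplicatively independent sizes, but they assume that the entropy is unbounded above, which excludes $q>1$. In that setting the identity of our Lemma \ref{lem:scale} is their Lemma IV.4. They reach it through a continuity lemma for $g(\,\cdot\,,H_f(U_n))$, a refinement lemma and two applications of Cauchy's equation, and they solve it by means of a dense group of logarithmic shifts.

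Our tools also have precedents. Holding two entries of a four-point distribution fixed in order to determine two multipliers is a device found in \cite{maxent}, where the subject is system independence in maximum-entropy inference and the argument continues through a Pexider equation. Scaling relations of this kind are classical in the theory of homogeneous means \cite[Theorem 84]{hlp}, and taking difference quotients inside a finite-dimensional space of functions is familiar from translation-invariant spaces, cf.\ \cite{anselone}. The saving here comes from two observations: the multiplier rule applies without any knowledge of $g$, and two consecutive uniform distributions supply a difference quotient directly.

\section{Composable $f$-entropies}
Fix a generator $f$, and let $V$ be the vector space of functions
\[
v(x)=af(x)+bx,\qquad a,b\in\mathbb{R},
\]
on $]0,1]$. By strict convexity $f(x)/x$ is strictly increasing, so $a$ and $b$ are recovered linearly from the values of $v$ at any two distinct points. Consequently, members of $V$ which agree on an interval are equal, and $V$ is closed under pointwise limits.

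\begin{lemma}
\label{lem:scale}
If $H_f$ is composable, then for each integer $n\ge 1$ there are constants $a_n\neq 0$ and $b_n$ such that
\begin{equation}
\label{eq:scale}
f(x/n)=a_nf(x)+b_nx,\qquad 0\le x\le 1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $F(x)=f(x/n)$. By (\ref{eq:comp}), the sum
\[
\sum_i F(p_i)=-\tfrac1n H_f(P\otimes U_n)
\]
depends only on $H_f(P)$. Thus it is constant on each set
\[
\Big\{P\in\,]0,1[^4\ :\ \sum_i p_i=1,\quad \sum_i f(p_i)=\text{const}\Big\},
\]
and every point of such a set is a (non-strict) constrained extremum.

Take $0<\varepsilon<\frac13$ and $0<x<1-3\varepsilon$, and consider the point
\[
P=(\varepsilon,\ 2\varepsilon,\ x,\ 1-3\varepsilon-x).
\]
The gradients $(1,1,1,1)$ and $(f'(p_i))_i$ of the two constraints are independent, because $f'(\varepsilon)<f'(2\varepsilon)$. Lagrange's rule therefore gives numbers $a,b$ with
\[
F'(p_i)=af'(p_i)+b,\qquad i=1,2,3,4 .
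\]
The first two equations determine $a$ and $b$, so these do not depend on $x$. The third then says that $F'=af'+b$ on $]0,1-3\varepsilon[$. As $F$ and $f$ are continuous and vanish at $0$, we get $F(x)=af(x)+bx$ on that interval.

These intervals overlap, so every $\varepsilon$ gives the same member of $V$. Letting $\varepsilon\to0$ and using continuity at $1$, we obtain (\ref{eq:scale}). Finally $a\ne0$, since $F$ is strictly convex.
\end{proof}

\begin{theorem}
\label{thm:main}
If $f$ is a generator and $H_f$ is composable, then $f=f_q$ on $[0,1]$ for some $q>0$. Thus $H_f$ is the Tsallis entropy $H_q$.
\end{theorem}

\begin{proof}
Let $n\ge2$. Equation (\ref{eq:scale}) for $n-1$, taken at the point $x-x/n$, reads
\[
f(x/n)=a_{n-1}f(x-x/n)+b_{n-1}(x-x/n).
\]
The left side belongs to $V$ by the lemma, and $a_{n-1}\neq0$. So the function $x\mapsto f(x-x/n)$ belongs to $V$, and hence so does
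\begin{equation}
\label{eq:limit}
\lim_{n\to\infty}n\big(f(x)-f(x-x/n)\big)=xf'(x).
\end{equation}
That is, there are constants $q,c$ with
\[
xf'(x)=qf(x)+cx,\qquad 0<x\le1 .
\]
Putting $x=1$ gives $c=1$. The equation now says that $(x^{-q}f(x))'=x^{-q}$, and since $f(1)=0$,
\[
f(x)=x^q\int_1^x t^{-q}\,dt=
\begin{cases}
(x-x^q)/(1-q), & q\ne1,\\
x\log x, & q=1.
\end{cases}
\]
This tends to $f(0)=0$ as $x\to0$ only if $q>0$.
\end{proof}

The description of the composition law in \cite{petersen} follows at once.

\begin{corollary}
Under the hypotheses of the theorem, any $g$ satisfying (\ref{eq:comp}) is given by
\[
g(x,y)=x+y+(1-q)xy,\qquad x,y\in[0,-f'(0)[\,.
\]
If $f$ is given as an analytic function on $]0,\infty[$, then $f=f_q$ there.
\end{corollary}

\begin{proof}
On the simplex of distributions on $n$ points, $H_f$ is continuous and takes the values $0$ and $H_f(U_n)=-nf(1/n)$. The latter tends to $-f'(0)$. So every number in $[0,-f'(0)[$ is the entropy of a distribution with finite support, and (\ref{eq:law}) determines $g$. The last assertion follows from the identity theorem.
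\end{proof}

\section{Discussion}
The proof used (\ref{eq:comp}) only for $P$ on four points and $Q$ uniform. It took no derivative at $0$ and did not ask whether the entropy is bounded, which is why the cases $q<1$, $q=1$ and $q>1$ come out together. It does use convexity and infinitely many $U_n$, so it does not replace the two-scale theorem of \cite{bom}.

As observed in \cite{petersen}, the result carries over to entropies $\varphi(H_f)$ with $\varphi$ strictly increasing, such as R\'enyi's. Indeed, $\varphi(H_f)$ is composable exactly when $H_f$ is.

We close with a supplement which is not needed for Petersen's theorem. If the multiplier rule is replaced by the intermediate value theorem, differentiability need not be assumed.

\begin{proposition}
Let $f$ be continuous and strictly convex on $[0,1]$, with $f(0)=f(1)=0$. If $H_f$ is composable, then $f=cf_q$ for some $c,q>0$.
\end{proposition}

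\begin{proof}
We first recover Lemma \ref{lem:scale}. The convex functions $f$ and $F(x)=f(x/n)$ are locally Lipschitz on $]0,1[$ and differentiable outside a countable set. Choose points $0<y<z$, with $y+z<1$, at which both are differentiable. Since $d=f'(z)-f'(y)>0$, there are $a,b$ such that $k(x)=F(x)-af(x)-bx$ has $k'(y)=k'(z)=0$. As before, $\sum_i k(p_i)$ depends only on $H_f(P)$.

Fix $0<x<1-y-z$ and put $P_{s,t}=(x+s,\,y-s-t,\,z+t,\,1-x-y-z)$. There is an $L>0$ such that, for all small $s$ and $t$,
\[
\big|H_f(P_{0,0})-H_f(P_{s,t})-td\big|\le L|s|+\tfrac d2|t| .
\]
By the intermediate value theorem, each small $s$ admits a $t$ with $|t|\le 2L|s|/d$ and $H_f(P_{s,t})=H_f(P_{0,0})$. For this $t$,
\[
k(x+s)-k(x)=k(y)-k(y-s-t)+k(z)-k(z+t)=o(s).
\]
So $k'=0$, and therefore $k=k(0)=0$, on $]0,1-y-z[$. As $y+z$ can be arbitrarily small, (\ref{eq:scale}) follows as in the lemma, again with $a_n\ne0$.

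The argument for (\ref{eq:limit}) now gives $xf'_-(x)=qf(x)+cx$ on $]0,1[$, where $f'_-$ is the left derivative. Hence $f'_-$ is continuous there and tends to $c$ at $1$. The convex function $f$ is therefore continuously differentiable on $]0,1]$, and $c=f'(1)>0$ by strict convexity. Theorem \ref{thm:main} applies to $f/c$.
\end{proof}

\end{document}
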